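# The minimal number of parameters in a parametric convex approximation, with applications to truss topology design

Claude

*Autonomous unpublished manuscript*

**Abstract** The sequential parametric convex approximation method replaces a nonconvex constraint function by a tangent convex upper bound, selected continuously from a parametric family. We ask how many parameters such a family must have. For a $C^2$ function on a convex body, the largest number of negative Hessian eigenvalues is a lower bound, and it is exact near any point with nonsingular Hessian. Globally it gives no upper bound: for all $1\le\nu\le r$ we construct a polynomial on a ball in $\mathbb R^{2r-\nu}$ that has at most $\nu$ negative eigenvalues at each point and needs exactly $r$ parameters. If the family must be $C^2$ in its parameters, one negative eigenvalue can force as many parameters as variables. For a displacement or stress constraint on a truss with $M$ degrees of freedom and positive lower bounds on the bar volumes, we give an explicit approximation with $M-1$ parameters, one fewer than the known one. No smaller number suffices when the load and the constrained direction are in general position and the response changes sign.

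**Keywords** Successive convex approximations · Convex majorants · Borsuk–Ulam theorem · Truss topology design

## 1 Introduction

Consider the problem

$$(P)\qquad \min\{f_0(x):\ g(x)\le 0,\ x\in\Omega\},$$

in which $f_0$ and $\Omega\subseteq\mathbb R^n$ are convex and $g$ is not. The sequential parametric convex approximation (SPCA) method of Beck, Ben-Tal and Tetruashvili [1] solves a sequence of convex problems

$$(P_y)\qquad \min\{f_0(x):\ G(x,y)\le 0,\ x\in\Omega\}.$$

Here $G(\cdot,y)\ge g$ is convex and $y\in\mathbb R^r$ is a parameter vector. A continuous rule $y=\psi(x)$ selects a bound that is tangent to $g$ at the current iterate.

The three approximations in [1] have very different sizes. The gradient method uses $n$ parameters, the product $x_1x_2$ uses one, and a displacement constraint on a truss with $M$ degrees of freedom uses $M$. This suggests a question: *what is the least number $\operatorname{par}(g)$ of parameters in any such approximation of $g$?*

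The number is the size of the information passed from one iteration to the next. It is also the dimension of the global search left once convex problems are regarded as solvable, because the value of $(P)$ is the infimum over $y$ of the values of $(P_y)$.

A natural guess is the *index* $\operatorname{ind}(g)$, the largest number of negative eigenvalues of $\nabla^2g$ on $\Omega$. We prove the following.

- For $C^2$ functions on convex bodies, $\operatorname{par}(g)\ge\operatorname{ind}(g)$. Equality holds for quadratics and near points with nonsingular Hessian (Proposition 3.1).
- The guess fails globally. Every pair $1\le\nu\le r$ occurs as $(\operatorname{ind},\operatorname{par})$ for a polynomial on a ball in $\mathbb R^{2r-\nu}$ (Theorem 3.3).
- If $G$ must be $C^2$ in $y$, a $C^2$ function of index one can need all $n$ parameters (Theorem 3.5).
- The truss constraint function of [1] always admits $M-1$ parameters (Theorem 4.2). It needs that many if some statically determinate substructure has all its bars stressed by both defining vectors, with force products of both signs (Theorem 4.4). For data in general position, this holds whenever the response changes sign (Corollary 4.5).

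Inner convex approximation goes back to Marks and Wright [9]. Its theory, for example [1,2], concerns convergence for a given family of bounds. Gorokhovik [4] characterized lower envelopes of convex majorants, without restricting the size of the family. Reduction to a search over few parameters is the theme of low-rank nonconvex optimization [6], and Vavasis [13] exploited a small index in quadratic programming.

The closest work we know is by Pirani [12]. In our sign convention, he studies the least rank $d^\star$ of a constant matrix $B\succeq0$ with $\nabla^2g+B\succeq0$ on $\Omega$. He shows that $d^\star\ge\operatorname{ind}(g)$, that equality holds for quadratics, and that $d^\star=2$ for the index-one function $x_1^3-3x_1x_2^2$. We have $\operatorname{par}(g)\le d^\star$, but lower bounds on $d^\star$ do not transfer to $\operatorname{par}$: Example 2.2 has $d^\star=n$ and $\operatorname{par}=1$. Our lower bounds apply to arbitrary convex majorants. They combine a chord test, similar to the midpoint lemma of Lubin, Vielma and Zadik [8], with the Borsuk–Ulam theorem, used as in the nonlinear widths of DeVore, Howard and Micchelli [3].

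Section 2 defines $\operatorname{par}(g)$ and gives the basic obstruction. Section 3 compares it with the index. Section 4 treats trusses, and Section 5 works out two structures.

## 2 Parametric convex approximations

Let $\Omega\subseteq\mathbb R^n$ be convex with nonempty interior, and let $g:\Omega\to\mathbb R$ be continuous. Let $D\subseteq\Omega$ be the set on which tangency is required. For smooth $g$ we take $D=\Omega$. For the truss function we omit its zero set, as in [1, Remark 4.5]. The following definition restates the assumptions of [1], including its Property A.

**Definition 2.1** A *parametric convex approximation of $g$ with $r$ parameters* consists of a set $Y\subseteq\mathbb R^r$ and continuous maps $G:\Omega\times Y\to\mathbb R$ and $\psi:D\to Y$ such that

i. for each $y\in Y$, the function $G(\cdot,y)$ is convex, continuously differentiable and at least $g$;

ii. $G(x,\psi(x))=g(x)$ and $\nabla_xG(x,\psi(x))=\nabla g(x)$ for all $x\in D$.

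The least such $r\ge0$ is denoted by $\operatorname{par}(g)$.

The continuity of $\psi$ matters. Without it, a space-filling curve would reduce the parameters of any $C^2$ function on a convex body to one.

**Example 2.2** Let $g(x)=\log(1+\|x\|^2)$ on the ball $\|x\|\le2$. The choice

$$G(x,y)=\log(1+y)+\frac{\|x\|^2-y}{1+y},\qquad \psi(x)=\|x\|^2,$$

shows that $\operatorname{par}(g)=1$. The radial curvature is negative when $\|x\|>1$. Thus every direction is somewhere a direction of negative curvature, and $d^\star=n$.

Define the *excess* of $g$ over a chord by

$$\operatorname{exc}_g(x,x')=\max_{0\le\alpha\le1}\big\{g((1-\alpha)x+\alpha x')-(1-\alpha)g(x)-\alpha g(x')\big\}.$$

It is symmetric and continuous in $(x,x')$. We write $S^k$ for the unit sphere of a Euclidean space of dimension $k+1$.

**Lemma 2.3** *If there is a continuous map $a:S^k\to D$ with $\operatorname{exc}_g(a(z),a(-z))>0$ for all $z$, then $\operatorname{par}(g)\ge k+1$.*

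*Proof* Suppose that $r\le k$ parameters suffice. By the Borsuk–Ulam theorem [10], every continuous map $S^k\to\mathbb R^k$ agrees at some pair of antipodal points. Hence there is a $z$ for which $x=a(z)$ and $x'=a(-z)$ have the same parameter $y$. For every $\alpha\in[0,1]$,

$$g((1-\alpha)x+\alpha x')\le G((1-\alpha)x+\alpha x',y)\le(1-\alpha)g(x)+\alpha g(x').$$

So the excess is zero, a contradiction. □

## 3 Comparison with the index, and examples

Throughout this section, $\Omega$ is compact and $g$ is $C^2$ on a neighborhood of $\Omega$.

**Proposition 3.1**

i. *If $g(x)+K\|Px\|^2$ is convex on $\Omega$ for some $K\ge0$ and $P\in\mathbb R^{r\times n}$, then $\operatorname{par}(g)\le r$.*

ii. *Let $\xi:S^k\to\Omega$ be continuous and even, and let $d:S^k\to\mathbb R^n$ be continuous and odd. Suppose that, for some $\delta_0>0$ and all $z$,*
$$\xi(z)\pm\delta_0d(z)\in\Omega,\qquad d(z)^T\nabla^2g(\xi(z))\,d(z)<0 .$$
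*Then $\operatorname{par}(g)\ge k+1$.*

iii. *We have $\operatorname{ind}(g)\le\operatorname{par}(g)\le n$. If $g$ is quadratic, then $\operatorname{par}(g)=\operatorname{ind}(g)$.*

iv. *If $\nabla^2g(x_0)$ is positive definite on a subspace of codimension $k$, then $k$ parameters suffice on the intersection of $\Omega$ with a small ball about $x_0$. In particular, $\operatorname{par}=\operatorname{ind}$ on such a set when $\nabla^2g(x_0)$ is nonsingular.*

*Proof*

i. Take $G(x,y)=g(x)+K\|Px-y\|^2$ and $\psi(x)=Px$.

ii. Put $a(z)=\xi(z)+\delta d(z)$, so that $a(-z)=\xi(z)-\delta d(z)$. For small $\delta>0$, Taylor's formula gives $g(a(z))+g(a(-z))<2g(\xi(z))$ for all $z$. Apply Lemma 2.3.

iii. The index is attained at an interior point. For the lower bound, apply ii with $\xi$ equal to this point and $d$ ranging over the unit sphere of the negative eigenspace. For the upper bound, apply i with $P=I$. For a quadratic, let the rows of $P$ be an orthonormal basis of the negative eigenspace.

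iv. Let the rows of $P$ be orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2 g(x_0)$. For large $K$, the matrix $\nabla^2g+2KP^TP$ is positive definite at $x_0$, and hence near $x_0$. Apply i and iii. □

Part ii improves on the index when the negative eigenvector cannot be oriented consistently. This already happens for a cubic.

**Example 3.2** Let $\Omega$ consist of the pairs $(X,w)$, where $X$ is a positive semidefinite $r\times r$ matrix with $\operatorname{Tr}X\le1$ and $w\in\mathbb R^r$ has $\|w\|\le1$. Put

$$g(X,w)=10\|X\|_F^2+\|w\|^2-\tfrac32\,w^TXw .$$

The second derivative in the direction $(E,v)$ is

$$20\|E\|_F^2-6\,w^TEv+2\|v\|^2-3\,v^TXv .$$

If $v$ is orthogonal to a top eigenvector of $X$, then $v^TXv\le\|v\|^2/2$. The second derivative is then at least $20\|E\|_F^2-6\|E\|_F\|v\|+\|v\|^2/2$, which is a positive definite form. Hence $\operatorname{ind}(g)\le1$.

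For $z\in S^{r-1}$, take $\xi(z)=(zz^T,0)$ and $d(z)=(0,z)$. The second derivative equals $-1$, so $\operatorname{par}(g)\ge r$. The same estimates show that $g+\|w\|^2$ is convex. Therefore $\operatorname{ind}(g)=1$ and $\operatorname{par}(g)=r$.

This example has about $r^2/2$ variables. We next show that a linear number is enough. The construction uses Hopf's idea of embedding projective spaces by polynomial multiplication [5], and a corrugation of the kind introduced by Nash [11].

**Theorem 3.3** *For all integers $1\le\nu\le r$ there is a polynomial $g$ on a closed ball in $\mathbb R^{2r-\nu}$ with*

$$\operatorname{ind}(g)=\nu,\qquad \operatorname{par}(g)=r .$$

*At every point its Hessian is positive definite on a subspace of codimension $\nu$, so $\nu$ parameters suffice locally everywhere.*

*Proof* Put $k=r-\nu+1$. Let $\mathcal P_j$ be the space of real univariate polynomials of degree at most $j$, with inner product $\langle u,v\rangle=\int_0^1uv$. Let $L$ be a polynomial of degree $k$ orthogonal to $\mathcal P_{k-1}$. The space

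$$V=\Big\{x\in\mathcal P_{2k-1}:\int_0^1x=0\Big\}$$

has dimension $2k-1$. On the unit sphere $S$ of $\mathcal P_{k-1}$ define

$$\xi(z)=z^2-1\in V,\qquad d(z)=Lz\in V .$$

The map $\xi$ identifies only $z$ and $-z$, and its differential $v\mapsto2zv$ is injective. Hence $\Sigma=\xi(S)$ is a compact smooth submanifold of $V$. Since $L\notin\mathcal P_{k-1}$, the vector $d(z)$ is not tangent to $\Sigma$ at $\xi(z)$. Let $N(z)$ be its normal component, rescaled so that $\langle N(z),d(z)\rangle=2\|d(z)\|$. The map $N$ is smooth and odd.

For $x$ in a tubular neighborhood $U$ of $\Sigma$, let $\xi(z)$ be the point of $\Sigma$ nearest to $x$, and put

$$s(x)=\langle N(z),x-\xi(z)\rangle .$$

This function is locally smooth and is defined up to sign. At $\xi(z)$ we have $s=0$ and $\nabla s=\pm N(z)$. Choose a smooth function $\beta$ with compact support in $U$ that equals $1$ on $\Sigma$. Because the cosine is even,

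$$g_\delta(x)=\tfrac12\|x\|^2+\delta^2\beta(x)\cos\big(s(x)/\delta\big)$$

is a well-defined smooth function on $V$. Uniformly as $\delta\to0$,

$$\nabla^2g_\delta=I-\beta\cos(s/\delta)\,\nabla s\,\nabla s^T+O(\delta).$$

Let $\mathcal B$ be a closed ball about $0$ with $\Sigma$ in its interior. For small $\delta$, the function $g_\delta$ has two properties:

(a) at each point of $\mathcal B$, its Hessian is positive definite on some hyperplane;

(b) its second derivative at $\xi(z)$ in the direction $d(z)$ is negative for every $z\in S$.

Indeed, the main term of the Hessian is a rank-one perturbation of $I$, and the derivative in (b) is $-3\|d(z)\|^2+O(\delta)$. By compactness, both properties survive small $C^2$ perturbations on $\mathcal B$. Hence some polynomial $g_1$ has them too.

Let $P$ be the orthogonal projection of $V$ onto the $k$-dimensional space $L\mathcal P_{k-1}$. Choose $K\ge1$ so that $g_1+K\|x\|^2$ is convex on $\mathcal B$. On the ball about $0$ in $V\times\mathbb R^{\nu-1}$ with the same radius as $\mathcal B$, define

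$$g(x,w)=g_1(x)+K\|x-Px\|^2-\|w\|^2 .$$

The number of variables is $2k+\nu-2=2r-\nu$.

By (a), the Hessian of $g$ is everywhere positive definite on a subspace of codimension $\nu$. By (b) and the equality $Pd(z)=d(z)$, it is negative definite on $\mathbb Rd(z)\times\mathbb R^{\nu-1}$ at $(\xi(z),0)$. Thus $\operatorname{ind}(g)=\nu$. The function $g+K(\|Px\|^2+\|w\|^2)$ is convex, so $\operatorname{par}(g)\le k+\nu-1=r$.

For the reverse inequality, consider the unit sphere $S^{r-1}$ of $\mathcal P_{k-1}\times\mathbb R^{\nu-1}$. For $\eta>0$ define on it

$$\hat\xi(z,w)=\Big(\min\{1,\|z\|/\eta\}\;\xi(z/\|z\|),\ 0\Big),\qquad \hat d(z,w)=(Lz,w),$$

with $\hat\xi(0,w)=0$. These maps are continuous, $\hat\xi$ is even with values in the interior of the ball, and $\hat d$ is odd. If $\|z\|\ge\eta$, the second derivative of $g$ at $\hat\xi$ along $\hat d$ is negative by (b). If $\|z\|<\eta$, it is at most $C\eta^2-2(1-\eta^2)$, with $C$ independent of $\eta$. For small $\eta$, Proposition 3.1(ii) gives $\operatorname{par}(g)\ge r$. □

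**Remark 3.4** Taking $\nu=1$, and adding an unused variable when $n$ is even, we see that the largest value of $\operatorname{par}(g)$ over index-one functions of $n$ variables lies between $\lceil n/2\rceil$ and $n$. We do not know its exact value in general.

The worst case can be found exactly for families that depend smoothly on the parameter. Call an approximation *smooth* if $Y$ is open, $G(x,\cdot)$ is $C^2$, and $\nabla^2_yG$ is continuous on $\Omega\times Y$. The approximation in Proposition 3.1(i) is smooth, so $n$ parameters still suffice.

**Theorem 3.5** *For every $n$ there is a $C^2$ function of index one on $[0,1]^n$ whose smooth approximations all have at least $n$ parameters.*

*Proof* For $j\ge1$, divide the cube $[2^{-j},2^{1-j}]^n$ into $k_j^n$ equal cubes, where $k_j=2^{j^2}$. Their inscribed balls have radius $\rho_j=2^{-j-1}/k_j$. On such a ball, with center $c$, put

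$$g(x)=-\frac{\rho_j^2}{j}\Big(1-\frac{\|x-c\|^2}{\rho_j^2}\Big)^3 .$$

Put $g=0$ outside all the balls. The balls have disjoint interiors, and the contribution of the $j$th cube has $C^2$ norm $O(1/j)$. Hence $g$ is $C^2$. On each ball its Hessian is a nonnegative multiple of $I$ minus a matrix of rank at most one. As $g$ is not convex, $\operatorname{ind}(g)=1$.

Take a smooth approximation with $r$ parameters. The function $G(x,\cdot)$ is minimized at $\psi(x)$, and $\psi(\Omega)$ is a compact subset of the open set $Y$. Consequently

$$G(x,y)\le g(x)+C\|y-\psi(x)\|^2$$

whenever $\|y-\psi(x)\|$ is below a fixed positive threshold. Taking a $\sqrt{\varepsilon/C}$-net of $\psi(\Omega)$, we obtain $O(\varepsilon^{-r/2})$ convex majorants whose minimum is at most $g+\varepsilon$.

Let $\varepsilon=\rho_j^2/(2j)$. At each of the $k_j^n$ centers, one of these majorants is negative. No majorant is negative at two centers, since the segment joining them contains a zero of $g$. Therefore

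$$k_j^n=O\big(j^{r/2}\,2^{jr}\,k_j^r\big),$$

and letting $j\to\infty$ gives $r\ge n$. □

## 4 Nonconvex truss topology design problems

### 4.1 The constraint function

A truss with $n$ potential bars and $M$ degrees of freedom has stiffness matrix

$$A(t)=\sum_{i=1}^nt_ib_ib_i^T,$$

where $t_i$ is the volume of bar $i$ and the vectors $b_i$ span $\mathbb R^M$. As in [1], the design domain is $\Omega=\{t:t_i\ge\epsilon\text{ for all }i\}$, with $\epsilon>0$. Displacement and stress constraints bound the function

$$H(t)=|\phi(t)|,\qquad \phi(t)=q^TA(t)^{-1}f,$$

where $f$ is a load and $q$ selects the response. We take $D=\{t\in\Omega:H(t)\ne0\}$. We assume that $f$ and $q$ are linearly independent, since otherwise $H$ is a multiple of a compliance and is convex.

The approximation in [1, Section 4.3] has $M$ parameters: a scalar $\lambda>0$ and a vector $h\perp q$. At a design $t$ they are set to

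$$\lambda=|\theta|,\qquad h=A(t)^{-1}(\theta q-f),\qquad\text{where}\quad \theta=\frac{\phi(t)}{q^TA(t)^{-1}q}.$$

We show that a different bound needs only the quotient $h/\theta$.

### 4.2 An approximation with $M-1$ parameters

**Lemma 4.1** *Let the matrix $A\succ0$, the vector $p$ and the scalar $\ell>0$ be affine functions of a real variable. Then*

$$\Big(\frac{p^TA^{-1}p}{\ell}\Big)''\ \ge\ -\frac{(p')^TA^{-1}p'}{\ell}.$$

*Proof* Use the inner product $\langle u,v\rangle=u^TA^{-1}v$ and its norm. Put $C=\|p\|^2$, $e=p'-A'A^{-1}p$ and $\tau=\ell'/\ell$. Differentiation gives $C'=\langle p,p'+e\rangle$ and $C''=2\|e\|^2$. Hence

$$\begin{aligned}\ell\,(C/\ell)''&=2\|e\|^2-2\tau\langle p,p'+e\rangle+2\tau^2\|p\|^2\\&=\|e\|^2+\|e-\tau p\|^2+\|p'-\tau p\|^2-\|p'\|^2 .\end{aligned}$$

The first three terms on the last line are nonnegative. □

Write $A_0=A(\epsilon,\dots,\epsilon)$, $\|v\|_t^2=v^TA(t)^{-1}v$ and $\|v\|_0^2=v^TA_0^{-1}v$. The set

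$$Y=\{y\in\mathbb R^M:\ q^Ty=0,\ f^Ty\ne0\}$$

is an open subset of a space of dimension $M-1$. For $y\in Y$ define

$$R=R(t,y)=q-A(t)y+\frac{y^TA(t)y}{f^Ty}\,f,$$

which is affine in $t$, and put

$$G(t,y)=\frac{|f^Ty|}{4}\left(\frac{\|2q-R\|_t^2}{y^TA(t)y}+\frac{\|R\|_0^2}{y^TA_0y}\right).\tag{4.1}$$

**Theorem 4.2** *The function (4.1) and the rule*

$$\psi(t)=A(t)^{-1}\Big(q-\frac{\|q\|_t^2}{\phi(t)}\,f\Big)$$

*form a parametric convex approximation of $H$ on $\Omega$. In particular, $\operatorname{par}(H)\le M-1$ for every truss.*

*Proof* Fix $y\in Y$ and put $\ell(t)=y^TA(t)y$ and $\ell_0=y^TA_0y$. On $\Omega$ we have $A(t)\succeq A_0$, so

$$\|v\|_t^2/\ell(t)\le\|v\|_0^2/\ell_0\quad\text{for all }v.\tag{4.2}$$

*Convexity.* Along a segment in $\Omega$, Lemma 4.1 and (4.2) show that the second derivative of the bracket in (4.1) is at least

$$-\|R'\|_t^2/\ell+2\|R'\|_0^2/\ell_0\ge0 .$$

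*Upper bound.* Since $q^Ty=0$, we have $q^TA(t)^{-1}R=\|q\|_t^2+\ell\phi/(f^Ty)$. Polarization gives

$$\phi(t)=-\frac{f^Ty}{4\ell(t)}\Big(\|2q-R\|_t^2-\|R\|_t^2\Big).\tag{4.3}$$

Together with (4.2), this yields $H\le G(\cdot,y)$.

*Tangency.* Let $\bar t\in D$ and $y=\psi(\bar t)$, and put $\kappa=\|q\|_{\bar t}^2/\phi(\bar t)$. Then $q^Ty=0$, and

$$f^Ty=\frac{\phi(\bar t)^2-\|q\|_{\bar t}^2\|f\|_{\bar t}^2}{\phi(\bar t)}\ne0$$

by the strict Cauchy–Schwarz inequality. Thus $y\in Y$. From $A(\bar t)y=q-\kappa f$ we get $y^TA(\bar t)y=-\kappa f^Ty$, and hence $R(\bar t,y)=0$. Near $\bar t$ the bracket in (4.3) is therefore positive, and

$$G(t,y)-H(t)=\frac{|f^Ty|}{4}\Big(\frac{\|R\|_t^2}{\ell(t)}+\frac{\|R\|_0^2}{\ell_0}\Big)=O(\|t-\bar t\|^2).$$

So the values and gradients agree at $\bar t$. The required continuity and smoothness are evident from the formulas. □

We claim only that (4.1) has fewer parameters than the bound in [1]. We do not claim that it is tighter, or that it has a conic quadratic representation.

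### 4.3 A matching lower bound

Call a set $J$ of bars a *basis* if the matrix $B_J$ with columns $b_i$, $i\in J$, is square and nonsingular. A basis is a statically determinate substructure. Its *force products* are

$$c_i=(B_J^{-1}f)_i\,(B_J^{-1}q)_i,\qquad i\in J .$$

If $t$ is positive on $J$ and zero elsewhere, then $\phi(t)=\sum_{i\in J}c_i/t_i$.

The Hessian of this sum is diagonal, so it detects only the number of force products of each sign. The next lemma gives more, by using chords whose endpoints are close to the zero set.

**Lemma 4.3** *Let $c\in\mathbb R^m$ have nonzero entries, not all of the same sign, and let $\varphi(x)=\sum_ic_i/x_i$ for $x>0$. There is a continuous map $a$ from $S^{m-2}$ to $\{x>0:\varphi(x)>0\}$ such that $\operatorname{exc}_{|\varphi|}(a(z),a(-z))>0$ for all $z$.*

*Proof* We may assume $\|c\|=1$. Choose $u^*>0$ with $c^Tu^*=0$ such that

$$\sum_{i\in I}c_iu_i^*\ne0\quad\text{for every nonempty proper subset } I\subset\{1,\dots,m\}.\tag{4.4}$$

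This is possible because $c^\perp$ meets the open orthant and each $I$ excludes only a proper subspace of $c^\perp$.

Realize $S^{m-2}$ as the unit sphere of $(u^*)^\perp$, a space that contains $c$. For $z$ on this sphere, write $\zeta=c^Tz$, $\zeta_+=\max\{\zeta,0\}$ and $\zeta_-=\max\{-\zeta,0\}$. Put

$$u(z)=u^*+\delta(z+\zeta_-c),\qquad x_i(z)=1/u_i(z).$$

Take $\delta>0$ so small that every $u(z)$ is positive and satisfies (4.4). Note that $\varphi(x(z))=c^Tu(z)=\delta\zeta_+$.

We claim that, for $\zeta\ge0$, the function

$$s\mapsto\varphi\big(x(-z)+s\,x(z)\big)=\sum_{i=1}^m\frac{c_iu_i(-z)}{1+s\rho_i},\qquad \rho_i=\frac{u_i(-z)}{u_i(z)},\tag{4.5}$$

does not vanish identically on $[0,1]$. Suppose that it does. The functions $1/(1+s\rho)$ with distinct $\rho>0$ are linearly independent. So the numerators sum to zero over each group of indices with equal $\rho_i$. By (4.4) there is only one group, which means that $u(-z)$ is a multiple of $u(z)$. Both vectors have inner product $\|u^*\|^2$ with $u^*$, so they are equal. But $u(z)-u(-z)=\delta(2z-\zeta c)\ne0$. This proves the claim.

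By compactness, there is a $\gamma>0$ such that, for each $z$ with $\zeta\ge0$, the absolute value of (4.5) is at least $\gamma$ at some $s\in[0,1]$. Define

$$a_0(z)=\big(1+2\delta\zeta_+/\gamma\big)\,x(z).$$

Since $\varphi$ is homogeneous of degree $-1$, we have $0\le\varphi(a_0(z))\le\gamma/2$ for all $z$.

Let $\zeta\ge0$. Then $a_0(-z)=x(-z)$ and $a_0(z)=\mu x(z)$ with $\mu\ge1$. With $s$ as above and $\alpha=s/(s+\mu)$,

$$(1-\alpha)a_0(-z)+\alpha a_0(z)=(1-\alpha)\big(x(-z)+s\,x(z)\big).$$

At this point $|\varphi|\ge\gamma$, while $|\varphi|\le\gamma/2$ at both ends of the chord. The excess is therefore at least $\gamma/2$. By symmetry, the same holds for every $z$.

Finally, define $a(z)$ by $1/a_i(z)=1/a_{0,i}(z)+\eta c_i$. Then $\varphi(a(z))=\varphi(a_0(z))+\eta$. For small $\eta>0$, both $a(z)$ and the excess remain positive for all $z$. □

**Theorem 4.4** *Suppose that some basis has $m$ nonzero force products, and that these are not all of the same sign. Then*

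$$m-1\le\operatorname{par}(H)\le M-1 .$$

*In particular, $\operatorname{par}(H)=M-1$ if $m=M$.*

*Proof* The upper bound is Theorem 4.2. For the lower bound, let $J$ be the basis and apply Lemma 4.3 to its nonzero force products. Define a design $t^\eta(z)$ that equals $a(z)$ on the corresponding $m$ bars, equals $1$ on the other bars of $J$, and equals $\eta$ outside $J$.

The function $H$ is continuous on the convex set $\{t\ge0:A(t)\succ0\}$. For $\eta=0$ and all $z$,

$$H(t^\eta(z))>0,\qquad \operatorname{exc}_H\big(t^\eta(z),t^\eta(-z)\big)>0 .$$

By compactness, these inequalities persist for some $\eta>0$. By homogeneity, they also persist when all the designs are multiplied by a large constant, which places them in $\Omega$. Lemma 2.3 now gives $\operatorname{par}(H)\ge m-1$. □

Say that $f$ and $q$ are in *general position* if neither lies in a hyperplane spanned by some of the $b_i$. For a given ground structure, this excludes finitely many hyperplanes.

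**Corollary 4.5** *If $f$ and $q$ are in general position and $\phi$ takes both signs on $\Omega$, then $\operatorname{par}(H)=M-1$.*

*Proof* For a set $I$ of $M-1$ bars, put $\omega_I=\det(B_I,f)\det(B_I,q)$. By general position, $\omega_I\ne0$ exactly when the columns of $B_I$ are independent. By Cramer's rule, the force products of a basis $J$ are $c_i=\omega_{J\setminus\{i\}}/\det(B_J)^2$, so all of them are nonzero. The Cauchy–Binet formula gives

$$\phi(t)\det A(t)=\det\big(A(t)+fq^T\big)-\det A(t)=\sum_{|I|=M-1}\omega_I\prod_{i\in I}t_i .$$

Since $\phi$ takes both signs, so do the $\omega_I$.

Suppose that the force products of each basis all had one sign. Two bases that differ by a single exchange share a set of $M-1$ bars, so they would have the same sign. Any two bases are joined by a chain of such exchanges, and every independent set lies in a basis. All the nonzero $\omega_I$ would then have the same sign, a contradiction. Hence Theorem 4.4 applies with $m=M$. □

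The sign condition cannot simply be dropped. If the whole truss is a basis and its force products are all positive, then $H$ is convex and no parameter is needed.

## 5 Two worked examples

**Example 5.1** Take two orthogonal bars, $b_1=e_1$ and $b_2=e_2$, with $f=(1,1)^T$ and $q=(1,-1)^T$. Then $H(t)=|t_1-t_2|/(t_1t_2)$. Writing $y=(2/\sigma)(1,1)^T$, formula (4.1) becomes

$$G=\frac1{4|\sigma|}\left(\frac{(\sigma+t_1-t_2)^2}{t_1t_2}+\frac{(\sigma-t_1+t_2)^2}{\epsilon^2}\right).$$

The single parameter $\sigma$ is the value of $t_1-t_2$ at the current design.

**Example 5.2** Let $N$ be even, and consider the planar cantilever with nodes $P_j=(j,\ j\bmod 2)$ for $0\le j\le N+1$. The nodes $P_0$ and $P_1$ are fixed. Every other node $P_j$ is joined to $P_{j-1}$ by a diagonal bar and to $P_{j-2}$ by a horizontal bar. These $2N$ bars form a basis, and $M=2N$.

Apply a force $(F_1,F_2)$ at the tip $P_{N+1}$, and cut the truss between $P_{j-1}$ and $P_j$. Vertical balance shows that the force in the diagonal $P_{j-1}P_j$ is a fixed nonzero multiple of $F_2$. Balance of moments about $P_{j-1}$ shows that the force in $P_{j-2}P_j$ is a fixed nonzero multiple of

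$$kF_2-(k\bmod2)F_1,\qquad k=N+2-j\in\{1,\dots,N\}.$$

Let $f$ be the tip force $(0,1)$, and let $q$ measure the tip displacement along $(N,1)$. The $N$ diagonals and the $N/2$ horizontal bars with even $k$ have positive force products. The remaining $N/2$ bars have negative ones.

Thus the Hessian of $H$ has at most $3N/2$ negative eigenvalues on $D$, whereas Theorem 4.4 gives $\operatorname{par}(H)=2N-1$. For $N\ge4$, the gap between index and number of parameters therefore occurs in an ordinary structure. The value $2N-1$ is unchanged if any further bars are added between these nodes.
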